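# Trading Samples for Oracle Calls in Adversarially Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against an adversary with $k$ corruptions per input, a robust classifier can be trained with $O(\log k)$ calls to an ordinary ERM oracle, using a sample whose size grows with $k$. Recent work removes $k$ from the sample size by bagging, which repeats the whole training procedure many times. We ask whether one learner can have both advantages, and show that it cannot.

For VC dimension $d\ge C\log\log k$ and a budget of $T\ge C\log k$ calls, the realizable sample complexity is
$$\tilde\Theta\left(\frac d\epsilon\left(1+\frac{\log^2k}{T}\right)\right),$$
up to factors polynomial in $\log\log k$ and $\log(1/\epsilon)$. Here a call is either an exact minimization on $\tilde O(d/\epsilon)$ points or an approximate minimization on a sample of any size. At constant accuracy, a learner making $O(\log k)$ calls therefore needs nearly $d\log k$ examples. A learner using $O(d)$ examples needs nearly $\log^2k$ calls, whereas the previous lower bound in terms of $k$ was $\Omega(\log k)$.

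The lower bound holds for randomized, computationally unbounded learners that know the adversary and may output any predictor. We also give a matching algorithm and extend it to the agnostic setting.

## 1 Introduction

We work in the corruption model of Feige, Mansour and Schapire [2], whose generalization theory was developed by Attias, Kontorovich and Mansour [1]. Training examples are clean, and at test time an adversary replaces each input by one of at most $k$ corruptions. The algorithm of these papers keeps multiplicative weights on the corruptions of each training example and repeatedly calls an empirical risk minimization (ERM) oracle. The oracle solves an ordinary classification problem, with no adversary in it.

Such a reduction consumes two resources: $n$ examples and $T$ calls. At constant accuracy, $O(\log k)$ calls suffice, but the accompanying sample bounds grow with $k$. On the other hand, Montasser [5] and Hanneke and Shaeiri [6] recently proved that $O(d)$ examples suffice for a class of VC dimension $d$, whatever the adversary. They aggregate robust fits to many random subsamples, called bags. With an ordinary oracle, the direct implementation uses about $\log k$ bags and about $\log k$ calls for each.

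It is tempting to share this work among the bags, for instance by drawing a new bag in each round of a single run of multiplicative weights. This leads to our question.

> Can robust learning be done with both $O(d)$ examples and $O(\log k)$ ERM calls? If not, how many examples does a given budget of calls require?

We show that no way of sharing the work saves more than a power of $\log\log k$. Throughout the range $\log k\lesssim T\lesssim\log^2k$, the optimal product $nT$ is about $d\log^2k$.

### 1.1 Closest Work

Montasser, Hanneke and Srebro [4] give a reduction to ordinary PAC learning with $O(\log^2(nk))$ calls. Its sample size is independent of $k$, but is polynomial in the dual VC dimension $d^*$, which can be exponential in $d$. They also prove that $\Omega(\log k)$ calls are necessary. Montasser [5] considers the stronger *robust* ERM oracle and shows that $\Theta(d^*)$ calls are necessary and sufficient.

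Both lower bounds concern the number of calls alone. Neither can exceed $O(\log k)$, because that many calls suffice once the sample is moderately large. A larger lower bound has to exploit the fact that the learner reuses its examples. To our knowledge, this interaction has not been studied before.

### 1.2 Main Results

**Notation.** The letters $C,c_0$ denote positive absolute constants, and $\log$ is to base two. In our bounds, a tilde hides powers of $\log\log k$ and $\log(1/\epsilon)$. In quoted bounds it may also hide logarithms of $d$ and $d^*$.

The table compares realizable learning at constant accuracy.

| Examples | Calls | Oracle | Reference |
|---|---|---|---|
| $\tilde O(kd\operatorname{polylog}k)$ | $O(\log k)$ | ERM | [1], with the round count of [7] |
| $\tilde O(d\log^2k)$ | $O(\log k)$ | ERM | [7] |
| $\tilde O(d\,(d^*)^2)$ | $O(\log^2(nk))$ | PAC learner | [4] |
| – | $\Omega(\log k)$ | PAC learner | [4] |
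| $O(d)$ | $\Theta(d^*)$ | robust ERM | [5] |
| $O(d+d\log^2k/T)$ | $T\ge C\log k$ | ERM | Theorem 5.1 |
| $\tilde\Omega(d+d\log^2k/T)$ | $T\ge\log k$ | ERM | Theorem 6.1 |

The lower bound is the main contribution. In particular, suppose that a reduction uses $\operatorname{poly}(d)$, or even $2^{o(d)}$, examples for every $k$. Then at $d=\Theta(\log\log k)$ it must make $\log^{2-o(1)}k$ calls.

The lower bound has two restrictions. The dimension must be at least $C\log\log k$, and exact minimization is allowed only on samples much smaller than the set of all corruptions. The remarks after Theorem 5.1 show that neither restriction can be dropped. We do not determine the exact power of $\log\log k$, nor the optimal dependence on $\epsilon$ in the agnostic case.

### 1.3 Other Related Work

Robust learnability of VC classes against arbitrary adversaries was established in [3]. Ahmadi, Blum, Montasser and Stangl [7] analyze the algorithm of [2] for the agnostic zero-one robust loss.

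Our algorithm combines the weights of [2] with bagging [8]. Its analysis adapts the leave-one-out argument of [6] to a softened loss, which allows training to be split into phases.

Lower bounds on the number of calls to a weak learner go back to Freund [9]. Our construction borrows two devices from cryptography: hash trees [10], and charging work for a service [11]. Its goal resembles that of lower bounds in adaptive data analysis [12], where an opponent gradually identifies a reused sample. Our opponent has to do this without memory and with answers from a class of small VC dimension.

## 2 Model

Let $\mathcal X$ and $\mathcal Z$ be countable sets of clean and corrupted inputs. A known map $\rho$ assigns to each $x\in\mathcal X$ a nonempty set $\rho(x)\subseteq\mathcal Z$ of size at most $k$. Inputs are drawn from an unknown distribution $D$ and labeled by an unknown $c:\mathcal X\to\{0,1\}$. For $f:\mathcal Z\to[0,1]$, put
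$$\ell(f,x)=\max_{z\in\rho(x)}|f(z)-c(x)|,\qquad \operatorname{Risk}(f)=\mathbb E_{x\sim D}\,\ell(f,x).$$
This is the $[0,1]$-robust loss of [1]. For Boolean $f$ it is the zero-one robust loss.

Given $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$, the value of the game is $v=\inf_{f\in\operatorname{conv}\mathcal H}\operatorname{Risk}(f)$. The problem is *realizable* if some $h\in\mathcal H$ has risk zero.

A *query* is a finite weighted list of points of $\mathcal Z$ with arbitrary binary labels. An *ERM oracle* for $\mathcal H$ is a fixed function mapping each query to a member of $\mathcal H$ of minimum weighted error. It has no memory and no separate access to the training sample.

An **$(n,T,m)$-learner** is a randomized algorithm that

1. receives $n$ independent labeled examples;
2. makes at most $T$ adaptive queries of at most $m$ points each, and receives the complete truth table of every answer;
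3. outputs an arbitrary function $f:\mathcal Z\to[0,1]$.

The learner knows $\rho$ and an upper bound $d\ge1$ on $\operatorname{VC}(\mathcal H)$. As in [4], it can access $\mathcal H$ only through the oracle, and it must succeed for every such class and oracle. All guarantees are in expectation.

## 3 Definitions and Notation

Let $\Pi(r)$ be the growth function of $\mathcal H$. Sauer's lemma gives $\ln\Pi(r)\le d\ln(er/d)$ for $r\ge d$. The dual VC dimension satisfies $d^*<2^{d+1}$.

**Weights.** Fix $\eta\in(0,1]$ and let $\theta=\ln(1+\eta)\ge\eta/(1+\eta)$. For a list $G$ of hypotheses, define
$$w_G(z,x)=(1+\eta)^{\#\{g\in G:\,g(z)\ne c(x)\}},\qquad \Phi_G(x)=\ln\Big(\frac1{|\rho(x)|}\sum_{z\in\rho(x)}w_G(z,x)\Big).$$
Let $P_G(\cdot\mid x)$ be the distribution on $\rho(x)$ proportional to $w_G(\cdot,x)$, and let $f_G$ be the average of $G$. Then $\Phi_G\ge0$. Keeping only the largest summand gives
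$$\theta\,|G|\,\ell(f_G,x)\le\Phi_G(x)+\ln k.\tag{1}$$

**Soft loss.** Given distributions $\mu_x$ on the sets $\rho(x)$ and a number $s>0$, let
$$\psi_s(f,x)=\frac1s\ln\mathbb E_{z\sim\mu_x}e^{s|f(z)-c(x)|}
=\max_P\Big\{\mathbb E_{z\sim P}|f(z)-c(x)|-\frac{\operatorname{KL}(P\|\mu_x)}s\Big\}.\tag{2}$$
The equality is the Gibbs variational formula. Since $|f(z)-c(x)|$ is affine in $f(z)\in[0,1]$, the soft loss is convex in $f$.

## 4 Algorithm

The algorithm runs in $R$ phases, each on new examples. Within a phase, $b$ short runs of multiplicative weights start from common weights and proceed independently on different bags. The common weights are updated only at the end of the phase.

**Algorithm 1.** Parameters: $\eta\in(0,1]$ and positive integers $R,b,m$.

1. Let $G$ be the empty list.
2. Repeat $R$ times:
   - Take $m$ unused training examples.
   - Independently for $a=1,\dots,b$:
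     - Form a bag $B$ by keeping each of these examples with probability $1/2$.
     - For $t=1,\dots,4b$, let $h_t$ be the oracle's answer on $m$ independent points $(z,c(x))$, where $x$ is uniform in $B$ and $z\sim P_{(G,h_1,\dots,h_{t-1})}(\cdot\mid x)$. If $B$ is empty, use the empty query.
     - Let $g_a$ be a uniformly random member of $h_1,\dots,h_{4b}$.
   - Append $g_1,\dots,g_b$ to $G$.
3. Return $f_G$, or, in the realizable case, the majority vote of $G$.

This is an $(Rm,\,4Rb^2,\,m)$-learner. For $b=1$ it is essentially the algorithm of [2] run on fresh examples. For $R=1$ it is a bagged version of that algorithm.

## 5 Generalization Bound

**Theorem 5.1 (Upper bound).** *Let $k\ge2$ and $0<\epsilon\le1/2$. With suitable parameters, Algorithm 1 makes at most $T$ calls and has the following guarantees.*

*(a) In the realizable case, for every $T\ge C\log k$, its expected risk is at most $\epsilon$, with*
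$$m=O\Big(\frac d\epsilon\log\frac1\epsilon\Big),\qquad n=O\Big(m\Big(1+\frac{\log^2k}T\Big)\Big).$$

*(b) In general, for every $T\ge C\epsilon^{-2}\log k$, its expected risk is at most $v+\epsilon$, with*
$$m=O\Big(\frac d{\epsilon^2}\log\frac1\epsilon\Big),\qquad n=O\Big(m\Big(1+\frac{\log^2k}{\epsilon^4T}\Big)\Big).$$

Write $\kappa=3\ln\Pi(2m)/(\eta m)$. We use two standard estimates, proved in Appendix A.

**Lemma 5.2.** *(i) For any distribution on labeled points, an ERM on $m$ independent points has expected error at most $(1+\eta)\inf_{h\in\mathcal H}\operatorname{err}(h)+\kappa$.*

*(ii) Fix distributions $P_1,\dots,P_{m+1}$ on $\mathcal Z$ and binary labels $y_i$, and set $e_i(f)=\mathbb E_{z\sim P_i}|f(z)-y_i|$. For a uniformly random $B\subseteq[m+1]$,*
$$\mathbb E_B\sup_{f\in\operatorname{conv}\mathcal H}\Big[\sum_{i\notin B}e_i(f)-(1+\eta)\sum_{i\in B}e_i(f)\Big]\le m\kappa.$$

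**Proof of Theorem 5.1.** Condition on the list $G$ at the start of a phase, and use $\mu_x=P_G(\cdot\mid x)$ in (2). Put $s=\eta b$ and $s'=4b\theta$, so that $s'\ge(1+\eta)s$. Fix $f^*\in\operatorname{conv}\mathcal H$.

*One bag.* Let $f_B$ be the average of $h_1,\dots,h_{4b}$. Let $e_t(x)$ be the probability that $h_t$ errs on a corruption of $x$ drawn with the weights of round $t$. The total weight of $x$ is multiplied by $1+\eta e_t(x)$ in that round. Hence
$$\psi_{s'}(f_B,x)=\frac1{s'}\sum_t\ln(1+\eta e_t(x))\le\frac{1+\eta}{4b}\sum_te_t(x).$$
For nonempty $B$, under the sampling distribution of any round, the mixture $f^*$ has error at most $|B|^{-1}\sum_{x\in B}\ell(f^*,x)$. So does some member of $\mathcal H$.

Let $\bar f_B\in\operatorname{conv}\mathcal H$ be the expectation of $f_B$ given the bag. Lemma 5.2(i) and convexity give
$$\sum_{x\in B}\psi_{s'}(\bar f_B,x)\le\sum_{x\in B}\big[(1+\eta)^2\ell(f^*,x)+2\kappa\big].\tag{3}$$

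*Averaging over bags.* Let $\bar g=\mathbb E_B\bar f_B$, a function of the $m$ examples of the phase. Consider $m+1$ independent examples $x_1,\dots,x_{m+1}$ and a uniform $B\subseteq[m+1]$. The function $\bar g$ trained without $x_i$ is $\bar g_i=\mathbb E[\bar f_B\mid i\notin B]$.

Let $P_i$ attain the maximum in (2) for $\psi_s(\bar g_i,x_i)$, and write $\gamma_i=\operatorname{KL}(P_i\|\mu_{x_i})$. These do not depend on $B$. With the notation of Lemma 5.2(ii),
$$\begin{aligned}
\frac12\sum_i\psi_s(\bar g_i,x_i)
&=\mathbb E_B\sum_{i\notin B}e_i(\bar f_B)-\frac12\sum_i\frac{\gamma_i}s\\
&\le\mathbb E_B\sum_{i\in B}\Big[(1+\eta)e_i(\bar f_B)-\frac{\gamma_i}s\Big]+m\kappa\\
&\le(1+\eta)\,\mathbb E_B\sum_{i\in B}\psi_{s'}(\bar f_B,x_i)+m\kappa.
\end{aligned}$$
The last step uses (2) and $s'\ge(1+\eta)s$. By (3) and exchangeability, a fresh example $x$ satisfies
$$\mathbb E\,\psi_s(\bar g,x)\le\Delta:=(1+\eta)^3v+6\kappa,\tag{4}$$
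where we have taken the infimum over $f^*$.

*Combining the phases.* Given the examples, $g_1,\dots,g_b$ are independent with mean $\bar g$. If $G'$ is the list after the phase, Jensen's inequality gives
$$\mathbb E_{g_1,\dots,g_b}\big[\Phi_{G'}(x)-\Phi_G(x)\big]\le\ln\mathbb E_{z\sim\mu_x}\big(1+\eta|\bar g(z)-c(x)|\big)^b\le s\,\psi_s(\bar g,x).$$
Summing over the phases, the final list satisfies $\mathbb E\,\Phi_G(x)\le\eta Rb\Delta$.

For (a), take $\eta=1$ and require $Rb\ge\Gamma:=\lceil4\log k\rceil$. If the majority vote errs on some corruption of $x$, then $\ell(f_G,x)\ge1/2$, and (1) gives $\Phi_G(x)\ge Rb\ln2/4$. By Markov's inequality, the expected risk is at most $36\kappa$.

For (b), take $\eta=\epsilon/45$ and require $Rb\ge\Gamma:=\lceil6\ln k/(\eta\epsilon)\rceil$. By (1),
$$\mathbb E\operatorname{Risk}(f_G)\le(1+\eta)\Delta+\frac{2\ln k}{\eta Rb}\le v+15\eta+12\kappa+\frac\epsilon3.$$

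In both cases it suffices that $\kappa\le\epsilon/36$, which Sauer's lemma ensures for the stated $m$. Given $T\ge8\Gamma$, set $b=\min\{\lfloor T/(8\Gamma)\rfloor,\Gamma\}$ and $R=\lceil\Gamma/b\rceil$. Then $\Gamma\le Rb\le2\Gamma$, the number of calls is $4Rb^2\le T$, and $R=O(1+\Gamma^2/T)$. ∎

**Remark (Size of the predictor).** In part (a), the output has $O(\log k)$ voters for every $T$. The additional calls are purely a training cost.

**Remark (Large queries).** In the realizable case, one exact call on all corruptions of a bag returns a hypothesis for which the left side of (3) is zero. With $R=1$, the proof then gives $O(\log k)$ calls and a sample size independent of $k$. A lower bound must therefore limit either the size or the exactness of the calls.

**Remark (Small dimension).** Consider the realizable case with constant $\epsilon$, $R=1$ and $b=\lceil4\log k\rceil$. Then $\ell(\bar g,x)\le\psi_s(\bar g,x)+1/4$. As in [5, 6], $O(d^*)$ independent hypotheses with mean $\bar g$ approximate it uniformly to within $1/10$, with high constant probability. By (4), $O(d)$ examples and $O(2^d\log k)$ calls suffice. So nearly $\log^2k$ calls can be necessary only if $d=\Omega(\log\log k)$.

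## 6 Lower Bound

**Theorem 6.1 (Lower bound).** *Let $k\ge4$, $d\ge C\log\log k$, $m\ge d$, $T\ge\log k$ and $0<\epsilon\le1/8$. Put $\Lambda=\log\big(\frac md\log k\big)$. There are finite sets $\mathcal X,\mathcal Z$ and a map $\rho$, with at most $k$ corruptions per input, for which the following holds. If an $(n,T,m)$-learner has expected risk at most $\epsilon$ for every class of VC dimension at most $d$, every ERM oracle and every realizable distribution, then*
$$n\ge c_0\,\frac d\epsilon\Big(1+\frac{\log^2k}{T\Lambda^4}\Big).$$

For the query size in Theorem 5.1(a), $\Lambda=O(\log\log k+\log(1/\epsilon))$, so the two theorems match as claimed. Realizable problems are a special case of agnostic ones, so Theorem 5.1(b) is also matched at constant $\epsilon$.

An *$\alpha$-approximate oracle* is a memoryless, possibly randomized, map that answers each query with a hypothesis whose normalized error is within $\alpha$ of the minimum. The next corollary is proved in Appendix A.

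**Corollary 6.2.** *Let $k,d$ be as above, $\log k\le T\le\log^2k$, $0<\epsilon\le1/16$ and $0<\alpha\le1/2$. A learner that makes $T$ queries of unrestricted size, and succeeds with every $\alpha$-approximate oracle, obeys the same bound with $\Lambda=O(\log(\alpha^{-1}\log k\log\epsilon^{-1}))$.*

Conversely, Algorithm 1 can pass its sampling distributions directly to such an oracle. For $\alpha\le\kappa$, this replaces Lemma 5.2(i) in its analysis.

**Idea of the proof.** Points carry hidden tags, and each answer of the oracle errs on points carrying a certain set of tags. Tags are rare, so the learner can find tagged points only through the errors of earlier answers. The $k$ corruptions of an input leave room for every admissible combination of about $\log k$ tags. Until that many tags have been used, each unseen input has a corruption on which *all* answers are wrong.

Using a new tag for each answer would last only about $\log k$ calls. The oracle can reuse an answer if it makes that answer correct on the set $A$ of inputs that the learner is using. To keep the VC dimension small, each such set needs its own tag. The learner could then exhaust the tags by changing $A$ at every call.

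To prevent this, the oracle charges a toll of $L$ calls before it names a new set. The tags used for tolls are shared among all sets of the same size. Each toll answer also carries a description of its set. A learner who presents a toll paid for another set therefore reveals a larger set, and owes a different toll. Descriptions are built along a binary tree, which keeps the VC dimension logarithmic. With $N$ inputs, only about $LN\log N+T/L$ tags are ever used.

### 6.1 A Hard Class

Fix positive integers $L,T,M$ and a power of two $N\ge2$. Put $Q=8N^2T^2$. An *interval* is a dyadic subinterval of $[N]$. If $|I|\ge2$, its halves are $I_0$ and $I_1$.

**Tags.** The set $\Sigma$ consists of the following symbols.

- *Node tags:* $\mathrm{node}(\{i\},a)$ for $a\in\{0,1\}$, and $\mathrm{node}(I,a,a_0,a_1)$ for $|I|\ge2$ and $a,a_0,a_1\in\{0,\dots,Q-1\}$. In both cases $a$ is the *name* of the tag.
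- *Toll tags:* $\mathrm{toll}(I,s,t)$ for every interval $I$, $0\le s\le|I|$ and $t\in[L]$.
- *Masks:* $\mathrm{mask}(j)$ for $j\in[T+1]$.

There are $L\sum_I(|I|+1)\le LN(\log N+3)$ toll tags. Set
$$u=LN(\log N+3)+\lfloor T/L\rfloor,\qquad\beta=16M|\Sigma|.$$
A set $W\subseteq\Sigma$ is *admissible* if it has at most $u$ tags other than masks, and no two of its node tags have both the same interval and the same name. Subsets of admissible sets are admissible.

**Points and inputs.** For each $i\in[N]$ and each admissible $W$, let $\Omega$ contain exactly $\beta^{u+T+1-|W|}$ elements with *index* $i$ and *tag set* $W$. Let $\mathcal Z$ be a fixed set of size $|\Omega|$, and let $\pi:\mathcal Z\to\Omega$ be a uniformly random bijection. Write $\iota(z)$ and $W(z)$ for the index and tag set of $\pi(z)$.

A point is *genuine* if it carries all $T+1$ masks. The other points serve to hide the genuine ones from a learner who reads whole truth tables. Define
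$$x_i=\{z:\ \iota(z)=i,\ z\text{ is genuine}\},\qquad\rho(x_i)=x_i,\qquad c(x_i)=i\bmod2.$$
The hypothesis $h^*(z)=\iota(z)\bmod2$ is robustly correct on all these inputs.

**Hypotheses.** A *tree* $\tau$ on $I$ assigns a name $\tau(J)\in\{0,\dots,Q-1\}$ to each interval $J\subseteq I$, with singletons receiving $0$ or $1$. It represents the set $A_\tau=\{i\in I:\tau(\{i\})=1\}$. Its tag at $J$ is $\mathrm{node}(J,\tau(J))$ for a singleton, and $\mathrm{node}(J,\tau(J),\tau(J_0),\tau(J_1))$ otherwise. Its tag at $I$ is its *top tag*.

A *description* is a triple $(\tau,t,j)$ with $\tau$ a tree on some interval $I$, $0\le t\le L$ and $j\in[T+1]$. It has a *key*, which is a set of tags, and it *flips* certain points.

- For $t=0$, the key consists of all tags of $\tau$ together with $\mathrm{mask}(j)$. The description flips $z$ if $W(z)$ contains the key and $\iota(z)\notin A_\tau$.
- For $t\ge1$, the key is the same, except that $\mathrm{toll}(I,|A_\tau|,t)$ replaces the top tag. The description flips $z$ if $W(z)$ contains the key.

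The hypothesis of a description differs from $h^*$ exactly on the points that it flips. Let $\mathcal H_\pi$ consist of these hypotheses and $h^*$.

**Lemma 6.3.** *For every $\pi$, we have $1\le|x_i|\le2\beta^u$ and $\operatorname{VC}(\mathcal H_\pi)\le1+3\log|\Sigma|$.*

**Proof.** The set of all masks is admissible, so $x_i$ is nonempty. Summing over the possible sets $U$ of other tags gives
$$|x_i|\le\sum_{U\subseteq\Sigma}\beta^{u-|U|}=\beta^u(1+1/\beta)^{|\Sigma|}\le2\beta^u.$$

Fix $z$, and suppose that $(\tau,t,j)$ flips it. All tags of $\tau$ below the top lie in $W(z)$. The top tag specifies the names of the two halves. Since $W(z)$ is admissible, these names determine the tags at the halves, and so on down the tree. Thus, given $z$, the top tag determines $\tau$.

At most $|\Sigma|(L+1)(T+1)\le|\Sigma|^3$ descriptions therefore flip $z$. If a set of $r$ points containing $z$ is shattered, at least $2^{r-1}$ hypotheses differ from $h^*$ at $z$. The bound follows. ∎

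### 6.2 The Oracle

For every interval $I$ with $|I|\ge2$ and every $A\subseteq I$, choose $\nu(I,A)$ uniformly from $\{0,\dots,Q-1\}$. These choices are independent of each other and of $\pi$. For $A\subseteq[N]$, let $\tau_A$ be the tree on $[N]$ that represents $A$ and has $\tau_A(I)=\nu(I,A\cap I)$ whenever $|I|\ge2$. Given $\nu$, its tag at $I$ depends only on the pair $(I,A\cap I)$.

The oracle answers a query by the first applicable rule.

1. If $h^*$ is not a minimizer, return the first minimizing description in a fixed order.
2. If every mask occurs on some non-genuine query point, return $h^*$.

Otherwise, let $j$ be the least index of a mask that occurs on no non-genuine query point. Let $V$ be the union of the tag sets of the genuine query points, and put
$$A=\{\iota(z):z\text{ is a genuine query point}\}\cup\{i:\mathrm{node}(\{i\},1)\in V\}.$$

3. If all tags of $\tau_A$ lie in $V$, return $(\tau_A,0,j)$.

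Otherwise, among the shortest intervals at which the tag of $\tau_A$ is missing from $V$, let $I$ be the leftmost. Let $\tau$ be the restriction of $\tau_A$ to $I$.

4. If $\mathrm{toll}(I,|A\cap I|,t)\notin V$ for some $t$, return $(\tau,t,j)$ for the least such $t$.
5. Otherwise return $(\tau,0,j)$. We say that the pair $(I,A\cap I)$ is *registered*.

The learner receives only the truth table of the answer. Given $\nu$, the choice of description depends only on the weights, labels, indices and tag sets of the query points.

**Lemma 6.4.** *For every $\pi$ and $\nu$, these rules define an ERM oracle for $\mathcal H_\pi$.*

**Proof.** In rules 2–5, $h^*$ is a minimizer, so it suffices to check that the answer flips no query point. In rules 3–5, the non-genuine query points lack $\mathrm{mask}(j)$. In rule 3, the genuine ones have indices in $A$. In rules 4 and 5, the key contains a tag outside $V$. ∎

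### 6.3 Auxiliary Results

A *block learner* receives the labeled inputs $x_i$, $i\in S$, where $S\subseteq[N]$ is independent of $(\pi,\nu)$. Whatever answers it receives, it makes at most $T$ queries, containing at most $M$ points in total. In this subsection we fix $S$ and the learner's random bits.

At the time of a query, define the *forced tags* $F(z)$ as the union of the keys of the earlier answers that flip $z$, together with all masks if $z\in\bigcup_{i\in S}x_i$. Always $F(z)\subseteq W(z)$. Call a run *regular* if

- (a) $W(z)=F(z)$ for every point of every query, and
- (b) the distinct entries of $\nu$ read by the oracle have distinct values.

**Lemma 6.5.** *A run is regular with probability at least $7/8$.*

**Proof.** For (b), fix $\pi$ and expose the entries of $\nu$ as they are read. At most $NT$ entries are read, so a collision has probability at most $(NT)^2/(2Q)=1/16$.

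For (a), fix $\nu$. Consider a modified run in which the oracle uses $F(z)$ in place of $W(z)$ when choosing a description, and then returns the true truth table of that description. The two runs have the same queries up to and including the first one that violates (a). It suffices to bound the probability of a violation in the modified run.

Before a query, condition on the function $\iota$, the training inputs, and the descriptions and truth tables of all earlier answers. These data determine the next query, the function $F$, and the next description. By induction, the conditioning therefore says only that $\pi$ agrees with the given indices, training inputs and truth tables. Hence, for a query point $z$, the element $\pi(z)$ is uniform among those with the same index, the same membership in the training inputs, and the same flips as $z$.

The tag sets that qualify are the admissible supersets of $F(z)$ that contain no member of a certain family of forbidden sets. If $W$ qualifies and $a\in W\setminus F(z)$, then $W\setminus\{a\}$ also qualifies, and it has $\beta$ times as many elements. So each $a\notin F(z)$ belongs to $W(z)$ with conditional probability at most $1/\beta$. A union bound over tags and query points gives $M|\Sigma|/\beta=1/16$. ∎

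The next lemma is the central step.

**Lemma 6.6.** *In a regular run, let $U$ be the union of all masks and the keys of all answers. Then:*

1. *every genuine query point has its index in $S$, and rule 2 is never used;*
2. *$U$ is admissible;*
3. *every answer flips every point with tag set $U$ and index outside $S$.*

**Proof.** A query point outside the training inputs carries only masks from earlier keys, and there are fewer than $T$ of these. Such a point is not genuine, and some mask is absent from all such points. This proves the first claim.

*Every node tag of $U$ first appears in a key as the top tag in a registration.* An answer under rule 1 has smaller error than $h^*$, so it flips a query point. By regularity, each node tag in its key has appeared before. Under rules 3–5, all node tags of the key lie in $V$, except for the top tag in rule 5. For rules 4 and 5 this follows from the minimality of $|I|$. Node tags in $V$ have appeared before, again by regularity.

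*At most $T/L$ distinct pairs are registered.* Suppose that $(I,A\cap I)$ is registered, and let $s=|A\cap I|$. For each $t\in[L]$, some genuine point $z$ of this query carries $\mathrm{toll}(I,s,t)$. By regularity, an earlier answer $(\tau',t,j')$ flips $z$, where $\tau'$ is a tree on $I$ with $|A_{\tau'}|=s$.

We claim that $A_{\tau'}=A\cap I$. If $I$ is a singleton, equality of sizes is enough. Otherwise, the key of that answer contains $\mathrm{node}(\{i\},1)$ for every $i\in A_{\tau'}$. The key is contained in $W(z)\subseteq V$, so $A_{\tau'}\subseteq A\cap I$. The sizes are equal, which proves the claim.

Thus each registered pair accounts for at least $L$ answers whose trees have exactly its interval and represent exactly its set. Different pairs account for different answers.

It follows that $U$ has at most $\lfloor T/L\rfloor$ node tags, and so at most $u$ tags other than masks. Two distinct node tags of $U$ on the same interval come from different registered pairs. Their names differ, trivially for a singleton and by (b) otherwise. So $U$ is admissible.

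Finally, suppose that $\mathrm{node}(\{i\},1)\in U$. When this tag first appeared, it was missing from $V$ although $i\in A$. Hence $i$ was the index of a genuine query point, and $i\in S$. Every answer $(\tau,0,j)$ therefore has $A_\tau\subseteq S$, which gives the third claim. ∎

**Lemma 6.7.** *The output $f$ of a block learner satisfies*
$$\mathbb E_{\pi,\nu}\,\frac1N\sum_{i=1}^N\ell(f,x_i)\ge\frac7{16}-\frac{|S|}N.$$

**Proof.** Condition on $\nu$, the training inputs, the descriptions and truth tables of all answers, and the values of $\pi$ at all queried points. These data determine $f$, $U$, and whether the run is regular. As in Lemma 6.5, $\pi$ is uniform among the bijections that agree with them. Assume that the run is regular.

Let $Z_0$ be the set of points that were never queried, lie in no training input, and receive the label $0$ from every answer. Both $Z_0$ and $\Omega_0=\pi(Z_0)$ are determined by the data. For each $\omega\in\Omega_0$, the point $\pi^{-1}(\omega)$ is uniform on $Z_0$.

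For every $i\notin S$, the set $\Omega_0$ contains a genuine element of index $i$.

- If $i$ is even, take an element whose tags are exactly the masks. Every key contains some other tag, so no answer flips it.
- If $i$ is odd, take an element with tag set $U$. By Lemma 6.6, it exists and every answer flips it.

Neither element was queried, by the first part of Lemma 6.6.

We may assume $|S|<N/2$, since otherwise the lemma is trivial. Let $\phi$ be the average of $f$ over $Z_0$. The conditional expected loss is at least $\phi$ on each unseen even input, and at least $1-\phi$ on each unseen odd input. There are at least $N/2-|S|$ inputs of each kind. The conditional average loss is thus at least $1/2-|S|/N$, and Lemma 6.5 completes the proof. ∎

### 6.4 Proof of Theorem 6.1

The bound $n\ge c_0d/\epsilon$ is classical [13]. It holds without corruptions for the class of all functions on $d$ points, where a fixed oracle gives no information about the labels. It remains to prove the second term, since we may use whichever instance gives the larger bound.

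**Parameters.** Write $\lambda=\log k$. If $N,L\le\lambda$ and $T\le\lambda^2$, then $|\Sigma|\le\lambda^{O(1)}$. In that case $1+3\log|\Sigma|\le C_1\log\lambda$ for an absolute constant $C_1$. Take $C\ge C_1$ in the theorem, and put
$$q=\Big\lfloor\frac d{C_1\log\lambda}\Big\rfloor\ge\frac d{2C_1\log\lambda},\qquad M=\Big\lceil\frac{16mT}q\Big\rceil.$$
Under the same conditions on $N,L,T$, we have $\log\beta\le C_2\Lambda$ for an absolute constant $C_2\ge1$. Let
$$a=\frac\lambda{4C_2\Lambda},\qquad L=\Big\lceil\frac Ta\Big\rceil\le\frac{2T}a.$$

If $2L(\log\lambda+3)>a$, then $\lambda^2/(T\Lambda^4)=O(1)$ and the classical bound suffices. Otherwise, let $N\ge2$ be the largest power of two with $LN(\log\lambda+3)\le a$. Then $N,L\le\lambda$ and $T\le La\le\lambda^2$, as required. Also $u\le2a$, so
$$2\beta^u\le2^{1+\lambda/2}\le k.$$
The maximality of $N$ and the inequality $\Lambda\ge\log\lambda$ give
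$$qN\ge\frac d{2C_1\log\lambda}\cdot\frac{a^2}{4T(\log\lambda+3)}=\Omega\Big(\frac{d\lambda^2}{T\Lambda^4}\Big).\tag{5}$$

**The instance.** Take $q$ independent copies of the construction, called blocks, on disjoint sets of points. Let $\mathcal Z$ be their union together with one more point $z_0$. Let $\mathcal X$ consist of all nonempty subsets of $\mathcal Z$ of size at most $k$, and set $\rho(x)=x$. This adversary does not depend on any random choice.

Let $\mathcal H$ be the product of the block classes, with $h(z_0)=0$ for every $h$. By Lemma 6.3, its VC dimension is at most $d$, and all block inputs lie in $\mathcal X$. The error on a query is a sum over blocks, so answering in each block separately defines an ERM oracle for $\mathcal H$.

Let $D$ give mass $8\epsilon/(qN)$ to each block input, and the remaining mass to $\{z_0\}$, labeled $0$. This distribution is realizable.

**The risk.** Suppose that $n\le qN/(64\epsilon)$, and fix a block. The set $S$ of its sampled indices is independent of its $(\pi,\nu)$, and $\mathbb E|S|\le8\epsilon n/q\le N/8$.

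The given learner induces a block learner. It simulates the other blocks, and stops with an arbitrary output if it is about to query more than $M$ points in total from this block. By Lemma 6.7, its expected average loss on the block is at least $5/16$.

In any run of the given learner, at most $mT/M\le q/16$ blocks receive more than $M$ query points. Its expected loss, averaged over all block inputs, is therefore at least $5/16-1/16=1/4$. Its expected risk is at least $2\epsilon$.

Some fixed choice of the bijections and names attains this value. That choice is a class, an ERM oracle and a realizable distribution on which the learner fails. Hence $n>qN/(64\epsilon)$, and (5) proves the theorem. ∎

## A Additional Proofs

**Proof of Lemma 5.2.** Let $\mathcal E$ be a finite set of vectors with entries in $\{-1,0,1\}$, and let $\sigma_i$ be independent uniform signs. We claim that
$$\mathbb E\max_{e\in\mathcal E}\frac12\sum_i\big[(2+\eta)\sigma_ie_i-\eta|e_i|\big]\le\frac{3\ln|\mathcal E|}\eta.\tag{6}$$
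For $\xi=\eta/6$, we have $e^{-\xi\eta}\cosh(\xi(2+\eta))\le\exp(9\xi^2/2-\xi\eta)\le1$. For each $e$, the exponential of $\xi$ times the sum therefore has expectation at most $1$. Bounding the maximum of these exponentials by their sum and applying Jensen's inequality proves (6).

For (i), introduce an independent second sample. Let $e_i(h)$ and $e_i'(h)$ be the error indicators on the two samples, and let $\hat h$ be the ERM on the first. Then
$$\mathbb E\big[\operatorname{err}(\hat h)-(1+\eta)\widehat{\operatorname{err}}(\hat h)\big]\le\frac1m\mathbb E\max_h\sum_i\big[e_i'-(1+\eta)e_i\big].$$
Each summand is at most $\frac12[(2+\eta)(e_i'-e_i)-\eta|e_i'-e_i|]$. Swapping the two samples at random in each coordinate and applying (6) bounds the right side by $\kappa$. Finally, $\mathbb E\,\widehat{\operatorname{err}}(\hat h)\le\inf_h\operatorname{err}(h)$.

For (ii), the expression is affine in $f$, so the supremum may be taken over $\mathcal H$. Draw $z_i\sim P_i$ independently of $B$. Moving their expectation outside the supremum can only increase the value. Now apply (6) to the error vectors of $\mathcal H$ on the points $(z_i,y_i)$, with $\sigma_i=1$ exactly when $i\notin B$. The resulting bound is $3\ln\Pi(m+1)/\eta\le m\kappa$. ∎

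**Proof of Corollary 6.2.** Given such a learner, answer each of its queries by sampling
$$m=\big\lceil C\alpha^{-2}(d+\log(T/\epsilon))\big\rceil$$
labeled points according to the weights and passing them to an exact ERM oracle. This defines an $(n,T,m)$-learner. By uniform convergence for VC classes [14], each answer is within $\alpha$ of optimal for the original query, except with probability $\epsilon/T$.

Replacing every exceptional answer by an exact minimizer would give an $\alpha$-approximate oracle, with which the expected risk is at most $\epsilon$. The two executions differ with probability at most $\epsilon$. So the $(n,T,m)$-learner has expected risk at most $2\epsilon$, and Theorem 6.1 applies. ∎
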